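# Sharp limits on the ℓ∞ norm-product certificates of implicit bias neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit bias neural networks (IBNNs) replace the point neuron by units coupled through a dendritic nonlinearity. We determine how much robustness this can add when the coupling is smoothing ($\lambda\le0$) and robustness is certified in $\ell_\infty$ by the product of the norms of the weight matrices. The task is to separate the origin from the $N$ coordinate vectors, on which point-neuron networks of any size certify only a fraction $1/N$ of the optimal radius.

For $L$ IBNN layers of coupling gain $\gamma$, optimized over widths, lateral filters and dendritic nonlinearities, we find the best fraction within a factor $O(\log N)$, for all $N$, $L$ and $\gamma$. At fixed depth there is a phase transition: the fraction is asymptotic to $(1-\gamma)^{-L}/N$ for $\gamma<1$, and is $N^{-1/q+o(1)}$, with $q^q/(q-1)^{q-1}=\gamma$, for $\gamma\ge1$. At fixed gain, its limit jumps from $0$ to $1$ at $\gamma L=e\ln N$. With $\tanh$ dendrites and fixed gain, a radius independent of $N$ takes depth $\Theta(N)$ under the uniform filter of the original experiments, but only $\Theta(\log N)$ when neurons are coupled in pairs.

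## Introduction

Since adversarial examples were discovered, the simplest guarantee against them has been to multiply the norms of the weight matrices [1]. The product bounds the Lipschitz constant of the network, and the margin divided by the product is a certified radius [2]. In the Euclidean norm this certificate costs nothing at unlimited size, since spectrally constrained ReLU networks approximate every 1-Lipschitz function [3].

The $\ell_\infty$ norm behaves differently. Extending an obstruction of Huster et al. [4], Zhang et al. [5] proved that networks of point neurons certify a radius of at most $1/(2N)$ on the logical OR of $N$ bits, although $1/2$ is possible. No width, depth or 1-Lipschitz activation avoids this loss. The architectures known to avoid it build a maximum or a sorting operation into the unit [5–7].

Mohedano et al. [8] recently proposed a different unit, derived from a model of cortical dendrites, and called the resulting networks IBNNs. They report improved resistance to attacks. They also prove, under some assumptions, that an IBNN layer is no more sensitive in the Euclidean norm than the standard model (SM) layer with the same weights, and they bound deep IBNNs by a product of matrix norms. These inequalities do not say whether an IBNN can certify anything that an SM network cannot, or how large the advantage can be.

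Here we answer both questions for the $\ell_\infty$ certificate. IBNNs do break the $1/N$ barrier. We prove limits on how quickly they can do so and construct networks that match those limits. To our knowledge, these are the first such bounds for this neuron model.

## Results

### The neuron model and its certificate

An IBNN layer [8] of $D$ neurons transforms their affine inputs $y$ into the solution $z=F(y)$ of

$$z_i=y_i-\lambda\sum_{k=1}^D w_{ik}\,\sigma(z_k-z_i).\tag{1}$$

The lateral filter $w$ is symmetric and nonnegative, with unit row sums. Diagonal entries are allowed. The dendritic nonlinearity $\sigma$ is odd, nondecreasing and $p$-Lipschitz. The two examples in [8] are $\tanh(pz)$ and the *clipped* function $\max\{-1,\min\{1,pz\}\}$. As in the robustness results of [8], we assume $\lambda\le0$. We call $\gamma=|\lambda|p$ the *gain*, so that $\gamma=0$ is the SM.

A network of depth $L$ is a scalar function

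$$f=A_{L+1}\circ(\Phi_L\circ F_L\circ A_L)\circ\cdots\circ(\Phi_1\circ F_1\circ A_1),\qquad A_l(x)=M_lx-b_l,$$

where each $F_l$ has gain $\gamma$ and each $\Phi_l$ applies 1-Lipschitz activations coordinatewise. Its *certificate* is

$$C=\prod_{l=1}^{L+1}\|M_l\|_\infty>0,$$

with $\|M\|_\infty$ the largest $\ell_1$ norm of a row. The network is $C$-Lipschitz in $\ell_\infty$ (see Methods), so its sign at $x$ is certified within radius $|f(x)|/C$.

We consider the task of separating $0$ from $e_1,\dots,e_N$, for $N\ge2$, and put

$$\rho=\frac1C\min_j\big(f(e_j)-f(0)\big)\le1 .$$

If $\rho>0$, the best output bias certifies radius $\rho/2$ at all these points. Thus $\rho$ is the certified fraction of the optimal radius. For the SM its best value is $1/N$ [5].

Our upper bounds apply beyond this task. In any input dimension, they bound $\min_j|f(x+\delta_j)-f(x)|/C$ for every $x$ and every $N$ perturbations with disjoint supports and $\|\delta_j\|_\infty\le1$. Our constructions are fully connected and use ReLU activations.

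### How much robustness the neuron model can certify

#### The optimum over all dendrites and filters

Let $\rho^*(N,L,\gamma)$ be the supremum of $\rho$ over all networks of depth $L\ge1$ and gain $\gamma>0$, with no restriction on width. Define

$$G(s)=\frac{s^s}{(s-1)^{s-1}},\qquad U=\inf_{s\ge1,\ G(s)>\gamma}\;N^{-1/s}\Big(1-\frac{\gamma}{G(s)}\Big)^{-L}.$$

The function $G$ increases from $G(1)=1$, and $G(s)\sim es$. Our main result is that, for all $N$, $L$ and $\gamma$,

$$\boxed{\ \frac{U}{45(1+\ln N)}\ \le\ \rho^*(N,L,\gamma)\ \le\ U.\ }\tag{2}$$

The lower bound uses clipped dendrites (see Methods).

At fixed depth, the behavior changes at $\gamma=1$. Below this value, the best advantage over the SM tends to exactly $(1-\gamma)^{-L}$ as $N\to\infty$. Above it, one layer already changes the exponent of $N$, and a fixed number of further layers does not change it again. For example, $\gamma=4$ gives $\rho^*=N^{-1/2+o(1)}$. At fixed gain, nearly the whole radius becomes certifiable at depth $(1+o(1))(e/\gamma)\ln N$, and not earlier.

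The mechanism is rectification. A dendrite biased to the edge of saturation responds to neighbors that move up and ignores those that stay behind. Suppose a neuron listens to units that each cover a fraction $t$ of its inputs. It then retains a fraction $\gamma t/(1+\gamma t)$ of their response, while averaging retains $t$. The former is larger for some $t$ exactly when $\gamma>1$.

#### Smooth dendrites

With $\tanh$ dendrites the phase transition disappears. Every filter gives $\rho\le e^{13\gamma L}/N$, and exponential growth in $\gamma L$ is attainable until $\rho$ reaches a constant. Coupling the neurons in disjoint pairs gives $\rho\ge1/8$ with width $6N$ and depth $\lceil(24+8/\gamma)\log_2N\rceil$.

These constructions need some matrices of norm greater than one. If every matrix has norm at most one and $p$ is fixed, then $\rho=O(1/N)$ at every depth and gain (see Methods).

#### The uniform filter

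The image experiments in [8] use $w_{ik}=1/D$. This choice makes the advantage additive in depth: $\rho\le(1+\gamma L)/N$ for every dendritic nonlinearity. At fixed $\gamma$, $\tanh$ dendrites attain $\min\{1,(1+\gamma L)/N\}$ up to a constant factor. Given unlimited depth, the same model certifies nearly the optimal radius for any two disjoint compact classes (see Methods).

| Model | Best $\rho$ | Depth for a radius independent of $N$, at fixed $\gamma$ |
|---|---|---|
| Point neurons [5] | $1/N$ | no depth suffices |
| Uniform filter | $\Theta_\gamma(\min\{1,L/N\})$ | $\Theta(N)$ |
| $\tanh$, best filter | between $\frac18\min\{1,2^{\gamma L/8}/N\}$ and $e^{13\gamma L}/N$ | $\Theta(\log N)$ |
| Best dendrites and filter | Eq. (2) | $(1+o(1))(e/\gamma)\ln N$ |

## Discussion

The implicit bias neuron certifies radii that no network of point neurons can certify by the same method. The size of the advantage depends on two choices that the sensitivity inequalities of [8] do not distinguish. The filter decides whether the advantage grows linearly or exponentially with depth. The shape of the dendrite decides whether one layer can change the dependence on dimension. This supports the suggestion in [8] to learn the extent of the filter.

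Our results concern the norm-product certificate. They do not bound the true robust radius, and they do not show that training finds our constructions. Nor do they place IBNNs above sorting architectures, which solve this task at constant depth [5]. The construction for Eq. (2) is very wide, whereas those for pairs and for the uniform filter have width $O(N)$. We leave open the optimum at polynomial width and the exact exponential rate for $\tanh$ dendrites.

## Methods

### Model solution

Multiplying $y$ and $z$ by $p$ turns Eq. (1) into

$$z_i=y_i+\gamma B_i(z),\qquad B_i(z)=\sum_kw_{ik}\,\sigma(z_k-z_i),\tag{3}$$

with $\sigma$ now 1-Lipschitz. The factors $p$ and $1/p$ are absorbed by the adjacent affine maps, and an activation $\phi$ becomes $p\,\phi(\cdot/p)$. This preserves both $C$ and ReLU, so we take $p=1$ unless stated otherwise.

The first proposition is a standard maximum principle (compare [9]).

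**Proposition 1.** *Let $w$ be nonnegative with row sums at most one, not necessarily symmetric. Then Eq. (3) has a unique solution $F(y)$. If $\underline z\le y+\gamma B(\underline z)$ coordinatewise, then $\underline z\le F(y)$. The map $F$ is order preserving, commutes with adding a constant to all coordinates, and is 1-Lipschitz in $\ell_\infty$.*

*Proof.* An order-preserving map that commutes with adding constants is 1-Lipschitz in $\ell_\infty$. This applies to $z\mapsto z+B(z)$. Hence $z\mapsto(y+\gamma z+\gamma B(z))/(1+\gamma)$ is a contraction, and its fixed point is the unique solution $z$.

Let $i$ maximize $\underline z_i-z_i$. Then $B_i(\underline z)\le B_i(z)$, so $\underline z_i-z_i\le0$. This proves the comparison, and with it order preservation. Commutation with constants is immediate from Eq. (3). ∎

In constructions we may omit the ReLUs. On a compact input set, adding a large constant before $F$ makes every ReLU act as the identity, and the next bias removes the constant.

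We may also use *one-way filters*. These are nonnegative matrices $\hat w$ with row sums at most one, on neurons with levels $h(i)\in\{0,1,\dots\}$, such that $\hat w_{ik}=0$ unless $h(k)=h(i)+1$. We realize them by separating scales between levels, an idea also used for resistive networks [10].

**Proposition 2.** *Let $|\sigma|\le1$. A layer with a one-way filter is a uniform limit of IBNN layers of the same gain, preceded by a map that copies coordinates and followed by one that selects coordinates.*

*Proof.* Take an integer $K>D$ and put $\eta=D/K$. Replace neuron $i$ by $K^{h(i)}$ copies. When $h(k)=h(i)+1$, join every copy of $i$ to every copy of $k$ with the symmetric weight $(1-\eta)\hat w_{ik}K^{-h(k)}$.

A copy of $i$ gives total weight $(1-\eta)\hat w_{ik}$ to the copies of $k$, and at most $D/K=\eta$ to the preceding level. Put the remaining weight on the diagonal, where it has no effect. The copied one-way solution satisfies the new equations with each input changed by at most $2\gamma\eta$. By Proposition 1 it lies within $2\gamma\eta$ of the new solution. Let $K\to\infty$. ∎

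Copying and selecting have norm one, so they do not increase the certificate.

### Responses to perturbations

Fix $x$ and perturbations $\delta_1,\dots,\delta_N$ with disjoint supports and $\|\delta_j\|_\infty\le1$. The *response* of a function $a$ of the input is the vector

$$\Delta a=\big(a(x+\delta_j)-a(x)\big)_{j=1}^N.$$

At each stage of the network, let $V_s$ be the largest $\ell_s$ norm of the response of a coordinate. At the input $V_s\le1$. An affine map multiplies $V_s$ by at most $\|M\|_\infty$, and activations do not increase it. Therefore, if every $F_l$ multiplies $V_s$ by at most $K$, then

$$\frac1C\min_j|(\Delta f)^j|\le K^LN^{-1/s}.\tag{4}$$

The case $s=K=1$ recovers the SM bound of [5].

For one layer, write $u_i^j=|(\Delta z_i)^j|$ and $v_i^j=|(\Delta y_i)^j|$. Subtract Eq. (3) at $x$ from Eq. (3) at $x+\delta_j$, and multiply by the sign of $(\Delta z_i)^j$, taken as $+1$ at zero. This gives

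$$u_i^j\le v_i^j+\gamma\sum_kw_{ik}\,c_{ik}^j\,(u_k^j-u_i^j).\tag{5}$$

Here $c_{ik}^j\in[0,1]$ is the secant slope of $\sigma$ between its two arguments, taken as zero if they coincide. Since $\sigma$ is odd, $c_{ik}^j=c_{ki}^j$.

### The optimum over all dendrites and filters

**Proposition 3.** *If $s\ge1$ and $G(s)>\gamma$, a layer multiplies $V_s$ by at most $(1-\gamma/G(s))^{-1}$. Hence $\rho^*\le U$.*

*Proof.* For $a,b\ge0$, maximizing over $a$ gives $a^{s-1}(b-a)_+\le b^s/G(s)$. Choose $i$ maximizing $\|u_i\|_s$, call this maximum $V'$, and let $V=\max_k\|v_k\|_s$. Multiply Eq. (5) by $(u_i^j)^{s-1}$ and sum over $j$. Hölder's inequality yields

$$V'^{\,s}\le V\,V'^{\,s-1}+\frac{\gamma}{G(s)}V'^{\,s}.$$

Rearrange and apply Eq. (4). ∎

For $s=1$ this is a small-gain estimate of the kind familiar for implicit networks [11]. Larger $s$ covers every gain, and we now show that nothing substantial is lost. Let

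$$P_\mu(h)=\binom{L+h-1}{h}\Big(\frac{\mu}{L+\mu}\Big)^h\Big(\frac{L}{L+\mu}\Big)^L,\qquad h=0,1,\dots,$$

be the negative binomial distribution with mean $\mu$ and variance $\mu(1+\mu/L)$.

**Proposition 4.** *For every $t\in(0,1)$, networks with clipped dendrites give*

$$\rho^*\ge\sum_{h\ge0}\frac{P_{L\gamma t}(h)}{1+(N-1)t^h}.\tag{6}$$

*Proof.* By Proposition 2 it suffices to use a one-way filter. Fix $H$. Each layer has a neuron $(h,S)$ for every level $0\le h\le H$ and every $S\subseteq\{1,\dots,N\}$. For $h<H$ and $T\subseteq S$, the weight from $(h,S)$ to $(h+1,T)$ is

$$\hat w_{S,T}=t^{|T|}(1-t)^{|S|-|T|}.$$

The first matrix feeds $(h,S)$ the average of the inputs in $S$, or zero if $S$ is empty. The intermediate matrices are identities, and the output is neuron $(0,\{1,\dots,N\})$. Thus $C=1$.

Choose the biases so that, at $x=0$, neuron $(h,S)$ has $z=-h$ in every layer. This is possible because any $z$ solves Eq. (3) for $y=z-\gamma B(z)$.

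Fix $j$. Let $u^l_{h,S}$ be the response to $e_j$ after layer $l$, and let $u^0_{h,S}$ be the response of the first affine map. All these responses lie in $[0,1]$ by Proposition 1. Since $\sigma(-1+d)-\sigma(-1)=d_+$ for $d\le2$, we have

$$u^l_{h,S}=u^{l-1}_{h,S}+\gamma\sum_{T\subseteq S}\hat w_{S,T}\big(u^l_{h+1,T}-u^l_{h,S}\big)_+\qquad(h<H).$$

For $S\ni j$, keep only the sets $T\ni j$, which have total weight $t$, and use $d_+\ge d$.

Let $S_h$ be a random set that contains $j$ and contains each other index independently with probability $t^h$. Drawing $T$ from the weights $\hat w_{S_h,\cdot}$, conditioned on $j\in T$, gives the law of $S_{h+1}$. So $R(l,h)=\mathbb E\,u^l_{h,S_h}\ge0$ satisfies

$$R(l,h)\ge\frac{1}{1+\gamma t}R(l-1,h)+\frac{\gamma t}{1+\gamma t}R(l,h+1)\qquad(l\ge1,\ h<H).$$

By Jensen's inequality,

$$R(0,h)=\mathbb E\frac1{|S_h|}\ge\frac1{1+(N-1)t^h}.$$

Unroll the recursion from $(L,0)$. There are $\binom{L+h-1}{h}$ paths that first reach $l=0$ at $(0,h)$. Hence the output response $R(L,0)$ is at least the sum in Eq. (6) restricted to $h<H$. This holds for every $j$. Let $H\to\infty$. ∎

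**Proposition 5.** *The lower bound in Eq. (2) holds, with clipped dendrites.*

*Proof.* We first show that

$$P_m(\lfloor m\rfloor)\ge\frac1{3e(1+m)}\qquad(m>0).\tag{7}$$

Put $h=\lfloor m\rfloor$. Then $P_m(h)\ge(1+1/L)^{-L}P_h(h)\ge P_h(h)/e$, and $P_0(0)=1$. For $h\ge1$, use the bound [12, Ch. 10, Lemma 7]

$$\binom nk\ge\sqrt{\frac{n}{8k(n-k)}}\;\frac{n^n}{k^k(n-k)^{n-k}}\qquad(0<k<n).$$

Since $\binom{L+h-1}{h}=\frac{L}{L+h}\binom{L+h}{h}$, it gives

$$P_h(h)\ge\sqrt{\frac{L}{8h(L+h)}}\ge\frac1{3(h+1)},$$

which proves Eq. (7).

*Case $\gamma L\ge e\ln N$.* Moving filter weight to the diagonal imitates any smaller gain, so we may assume $\gamma L=e\ln N$. Take $t=1/e$ and keep the term $h=\lfloor\ln N\rfloor$ of Eq. (6). By Eq. (7) it is at least $1/(3e(1+e)(1+\ln N))$. This suffices because $U\le1$.

*Case $\gamma L<e\ln N$.* Put

$$\kappa=\frac{\gamma}{G(s)},\qquad\theta=1-\frac1s,\qquad\psi(s)=-\frac{\ln N}{s}-L\ln(1-\kappa),$$

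so that $\ln U=\inf\psi$. Since $(\ln G)'=\ln(1/\theta)$,

$$\psi'(s)=\frac{\ln N}{s^2}-\frac{L\kappa}{1-\kappa}\ln\frac1\theta .$$

As $s\to\infty$, we have $s\psi(s)\to\gamma L/e-\ln N<0$, so $\psi$ tends to zero from below. At the left end of its domain, $\psi\to+\infty$ if $\gamma\ge1$, and $\psi'\to-\infty$ if $\gamma<1$. The infimum is therefore attained at an interior point $s>1$. There $\psi'(s)=0$ gives

$$m:=\frac{sL\kappa}{1-\kappa}=\frac{\ln N}{s\ln(1/\theta)}\le\ln N.$$

Choose $t=\theta^s$. Then $t^m=1/N$ and $U=\theta^m(1-\kappa)^{-L}$. Also $G(s)=s\theta^{1-s}$, so $\gamma t=(s-1)\kappa$. Substituting in the definition of $P$ gives

$$P_{L\gamma t}(h)=\theta^h(1-\kappa)^{-L}P_m(h).$$

For $h=\lfloor m\rfloor$ we have $1+(N-1)t^h\le2t^{h-m}$. The corresponding term of Eq. (6) is thus at least

$$\frac12\,\theta^{(s-1)(m-h)}\,U\,P_m(h)\ge\frac{U}{6e^2(1+\ln N)},$$

by $\theta^{s-1}\ge1/e$ and Eq. (7). Finally, $6e^2<45$. ∎

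**Corollary 5.1.** *Fix $\gamma>0$ and let $N\to\infty$.*

1. *If $\gamma<1$ and $L$ is fixed, then $N\rho^*\to(1-\gamma)^{-L}$.*
2. *If $\gamma\ge1$ and $L$ is fixed, then $\rho^*=N^{-1/q+o(1)}$, where $G(q)=\gamma$.*
3. *Fix $0<\epsilon<1$. If $\gamma L\le(1-\epsilon)e\ln N$, then $\rho^*\le N^{-c}$ for some $c=c(\gamma,\epsilon)>0$. If $\gamma L\ge(1+\epsilon)e\ln N$, then $\rho^*\to1$.*

*Proof.* (1) The upper bound is the case $s=1$ of Proposition 3. By Fatou's lemma and Eq. (6),

$$\liminf N\rho^*\ge\sum_hP_{L\gamma t}(h)\,t^{-h}=(1-\gamma+\gamma t)^{-L}.$$

Let $t\to0$.

(2) We have $U\ge N^{-1/q}$, and $U=O(N^{-1/s})$ for every fixed $s>q$. Apply Eq. (2).

(3) For the first claim, fix $s$ so large that $-s\ln(1-\gamma/G(s))\le(1+\epsilon)\gamma/e$. Then $U\le N^{-\epsilon^2/s}$.

For the second, take $t=1/e$ in Eq. (6). The distribution has mean $\mu\ge(1+\epsilon)\ln N$ and variance $\mu(1+\gamma/e)$. By Chebyshev's inequality it puts mass $1-o(1)$ on $h\ge(1+\epsilon/2)\ln N$, where the denominator is at most $1+N^{-\epsilon/2}$. ∎

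### Smooth dendrites

The next bounds use the fact that $\tanh z$ is a concave function of $e^{2z}$, in the manner of the Cole–Hopf transformation.

**Proposition 6.** *With $\tanh$ dendrites and arbitrary filters, $\rho\le e^{13\gamma L}/N$. If, in the original units, all layers use $\tanh(pz)$ and every matrix has norm at most one, then also*

$$\rho\le\frac1{2p}\ln\Big(1+\frac{e^{2p}-1}{N}\Big).\tag{8}$$

*Proof.* Concavity gives $\tanh(a+d)-\tanh a\le\frac12\tanh'(a)(e^{2d}-1)$ for all real $a,d$. Repeating the derivation of Eq. (5), and using that $\tanh'$ is even, we obtain

$$u_i^j\le v_i^j+\gamma\sum_kw_{ik}\min\Big\{2,\ \frac{\tau_{ik}}{2}\big(e^{2(u_k^j-u_i^j)}-1\big)\Big\}.\tag{9}$$

Here $\tau_{ik}=\tanh'(z_k-z_i)\in[0,1]$ is evaluated at the unperturbed input. Unlike the secant slopes, it does not depend on $j$.

*The first bound.* For $\gamma\le1/2$, Proposition 3 shows that a layer multiplies $V_1$ by at most $(1-\gamma)^{-1}\le e^{2\gamma}$. For $\gamma\ge1/2$, set

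$$E=e^{2+4\gamma},\qquad T=8\gamma E,\qquad K=(1+\gamma)T,\qquad\xi_i^j=\min\{e^{2u_i^j}-1,\ T\}.$$

Suppressing $j$, we claim that

$$\xi_i\le Kv_i+\gamma\sum_kw_{ik}\tau_{ik}(\xi_k-\xi_i)+\frac12\sum_kw_{ik}\xi_k.\tag{10}$$

If $v_i\ge1$, the right side is at least $K-\gamma T=T$, so the claim holds.

If $v_i<1$, then $u_i\le1+2\gamma$. Hence $e^{2u_i}\le E$ and $\xi_i=e^{2u_i}-1\le2u_ie^{2u_i}$. Multiply Eq. (9) by $2e^{2u_i}$. The $k$-th minimum then becomes at most $\tau_{ik}(\xi_k-\xi_i)$ if $\xi_k<T$. If $\xi_k=T$, it becomes at most $4E=\xi_k/(2\gamma)$, and in that case $\xi_k\ge\xi_i$. Since $2E\le K$, Eq. (10) follows.

Sum Eq. (10) over $j$ at a neuron that maximizes $\sum_j\xi_i^j$. The middle term is nonpositive, so this maximum is at most $2KV$, where $V=\max_k\|v_k\|_1$. In both cases above, $u_i\le\xi_i/2+(1+2\gamma)v_i$. The layer therefore multiplies $V_1$ by at most

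$$K+1+2\gamma\le16\gamma(1+\gamma)e^{2+4\gamma}\le e^{13\gamma}.$$

The last inequality holds at $\gamma=1/2$, and beyond that point the logarithmic derivative of its left side is below $7$. Now apply Eq. (4).

*The second bound.* Return to the original units. Since $(e^{\nu d}-1)/\nu$ is nondecreasing in $\nu>0$, Eq. (9) and convexity give, for every $\nu\ge2p$,

$$e^{\nu u_i}-e^{\nu v_i}\le\nu e^{\nu u_i}(u_i-v_i)\le\gamma\sum_kw_{ik}\tau_{ik}\big(e^{\nu u_k}-e^{\nu u_i}\big).$$

At a stage with coordinates $a_i$, let $c\le1$ be the product of the matrix norms so far, and put

$$W=\max_i\sum_j\big(e^{2p|(\Delta a_i)^j|/c}-1\big).$$

Affine maps do not increase $W$, by convexity, and neither do activations. For $F_l$, sum the previous inequality over $j$ with $\nu=2p/c$, at a neuron attaining the new maximum. The right side is nonpositive, so again $W$ does not increase. At the input $W\le e^{2p}-1$, and at the output $W\ge N(e^{2p\rho}-1)$. This is Eq. (8). ∎

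For the constructions we need the action of two $\tanh$ neurons coupled only to each other with gain $\gamma$. Their first output is $y_1+g(y_2-y_1)$, where

$$g(d)=\gamma\tanh\big(d-2g(d)\big).$$

The function $g$ is odd, with $0<g'<1/2$ and $\gamma\tanh(a-2\gamma)\le g(a)<\gamma$. Feeding the pair $(P,Q-a)$ and adding $g(a)$ to its first output gives

$$P+J_a(Q-P),\qquad J_a(d)=g(d-a)+g(a).\tag{11}$$

The function $J_a$ is increasing and $\frac12$-Lipschitz, with $J_a(0)=0$. It satisfies $J_a\ge g(a)-\gamma$ everywhere and $J_a(d)\ge g(a)$ for $d\ge a$.

**Proposition 7.** *With $\tanh$ dendrites, the supremum of $\rho$ over widths and filters is at least $\frac18\min\{1,2^{\gamma L/8}/N\}$. With neurons coupled in disjoint pairs and width at most $6N$, one can attain*

$$\rho\ge\tfrac18\min\{1,\ 2^{\gamma L/(8+24\gamma)}/N\}.$$

*Proof.* Put $b=1$ for the first claim and $b=1+3\gamma$ for the second. Take a complete binary tree of height

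$$H=\min\{\lfloor\gamma L/(8b)\rfloor,\ \lfloor\log_2N\rfloor\}.$$

Partition the inputs among its leaves, with at most $2N/2^H$ at each. The first matrix gives each leaf $\gamma L/4$ times the sum of its inputs, and gives internal nodes zero. All later matrices will have norm one, and the output is the root. Thus $C\le\gamma LN/2^{H+1}$.

Fix $j$ and consider the path from its leaf to the root. Define $\underline u^{\,l}$ to be:

- $\gamma L/4$ at that leaf;
- $(\gamma l/4-bd)_+$ at the path node at distance $d\ge1$ from the leaf;
- zero elsewhere.

We show that $\underline u^{\,l}$ bounds the responses after layer $l$ from below. The root response is then at least $\gamma L/8$, so $\rho\ge2^H/(4N)$, which gives both claims.

*Unrestricted filters.* By Proposition 2 we may let each internal node give one-way weight $1/2$ to each child. Use identity matrices between layers, and bias each child one unit below its parent at $x=0$. With $J(d)=\tanh(d-1)+\tanh1$, the responses satisfy

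$$u_i^l=u_i^{l-1}+\frac\gamma2\sum_{k\text{ child of }i}J(u_k^l-u_i^l).$$

We check that $\underline u$ satisfies this with $\le$. That is clear at leaves and wherever $\underline u_i^{\,l}=0$. At any other node, the child on the path is at least one unit higher. The last term is then at least $\frac\gamma2(2\tanh1-1)>\gamma/4$, as required. Proposition 1 and induction on $l$ give $u^l\ge\underline u^{\,l}$.

*Pairs.* Take $a=1+2\gamma$, so that $g(a)\ge\gamma\tanh1$. For each internal node, apply Eq. (11) to two pairs, each consisting of a copy of the node and a copy of one child. The next matrix averages the two results. Each leaf passes unchanged through a pair of identical copies. This uses at most $6N$ neurons and implements

$$u_i^l=u_i^{l-1}+\frac12\sum_{k\text{ child of }i}J_a(u_k^{l-1}-u_i^{l-1}).$$

The update is order preserving and fixes zero, so it suffices to check internal nodes with $\underline u_i^{\,l}>0$. There the child $k$ on the path satisfies $\underline u_k^{\,l-1}-\underline u_i^{\,l-1}\ge b-\gamma/4\ge a$. The increment is at least $\frac12(2g(a)-\gamma)>\gamma/4$, and induction again gives $u^l\ge\underline u^{\,l}$. ∎

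### The uniform filter

**Proposition 8.** *If every layer has the uniform filter, then $\rho\le(1+\gamma L)/N$ for all dendritic nonlinearities and widths.*

*Proof.* Let $c$ be the product of the matrix norms so far and $l$ the number of maps $F$ applied so far. We show that the coordinates $a_i$ of each stage satisfy

$$|\Delta a_i|\le\beta+\pi_i,\qquad\|\pi_i\|_1\le c,\qquad\|\beta\|_1\le c\gamma l,$$

for nonnegative vectors $\pi_i,\beta\in\mathbb R^N$, with $\beta$ common to all coordinates. This holds at the input with $\beta=0$, and activations preserve it. An affine map preserves it with $\beta$ replaced by $\|M\|_\infty\beta$ and $\pi_i$ by $\sum_k|M_{ik}|\pi_k$.

Consider a map $F$. Fix $j$, suppress it, and let $I=\{i:u_i>\beta\}$. Sum Eq. (5) over $i\in I$. The terms with $k\in I$ cancel by symmetry, and the other coupling terms are nonpositive. Hence

$$\sum_k(u_k-\beta)_+\le\sum_{i\in I}(v_i-\beta)\le\sum_k\pi_k .$$

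For $i\in I$, Eq. (5) now gives

$$u_i\le\beta+\pi_i+\frac\gamma D\sum_k(u_k-\beta)_+\le\beta+\pi_i+\frac\gamma D\sum_k\pi_k .$$

The final bound is trivial for $i\notin I$. So we may keep each $\pi_i$ and add to $\beta$ the vector $\frac\gamma D\sum_k\pi_k$, whose $\ell_1$ norm is at most $c\gamma$. At the output, $\|\Delta f\|_1\le C(1+\gamma L)$. ∎

**Proposition 9.** *With $\tanh$ dendrites, the uniform filter and width $2N$, one can attain*

$$\rho\ge\frac\alpha2\min\Big\{\frac1{1+\gamma},\ \frac LN\Big\},\qquad\alpha=\frac{3\gamma}{8+6\gamma}.$$

*Proof.* If $N\le1+\gamma$, let every neuron carry the mean of the inputs, which gives $\rho=1/N$. Assume $N>1+\gamma$.

We maintain $N$ signals that vanish at $x=0$. At $e_j$, signal $j$ equals $b+d$ and the others equal $b$. Initially $b=0$ and $d=1$. Feed a layer these signals together with $N$ copies of their mean. Multiply its inputs by $N/d$ and its outputs by $d/N$, which keeps the certificate equal to one.

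Up to a common constant, the inputs at $e_j$ are $N$ for signal $j$, zero for the other signals, and one for the copies. By symmetry the corresponding outputs take three values $u_1,u_2,u_3$, which we estimate.

- Since $|\sigma|\le1$, we have $u_1\ge N-\gamma$.
- Under the uniform filter, every $y_i$ is the same strictly increasing function of $z_i$, so $u_2$ is the smallest output. Since $\sum_iz_i=\sum_iy_i=2N$, we have $u_2\le1$.
- Lowering the input $N$ to zero can only lower the outputs. The two groups of neurons then output $r$ and $1-r$, where $r=\frac\gamma2\tanh(1-2r)\in(0,\frac12)$. As $\tanh\zeta\ge3\zeta/4$ on $[0,1]$, we get $u_2\ge r\ge\alpha$.

Thus a layer increases $b$ by at least $\alpha d/N$ and multiplies $d$ by at least $1-(1+\gamma)/N>0$. Reading out any signal after $L$ layers gives

$$\rho\ge\frac{\alpha}{1+\gamma}\Big[1-\Big(1-\frac{1+\gamma}{N}\Big)^L\Big].$$

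The claim follows from $1-e^{-\zeta}\ge\frac12\min\{1,\zeta\}$. ∎

The last result shows that enough depth removes the loss on every task. Its reduction to maxima and minima is standard [6, 13], and its arrangement of coordinates follows Murari et al. [14]. The step specific to IBNNs is to obtain a maximum from a smooth, uniform coupling of fixed strength.

**Proposition 10.** *Fix $\gamma>0$. IBNNs with $\tanh$ dendrites, the uniform filter, ReLU activations, width $N+3$, unrestricted depth and $C\le1$ uniformly approximate every function that is 1-Lipschitz in $\ell_\infty$ on a compact set $X\subset\mathbb R^N$.*

*Proof.* Let $\mathcal C$ consist of the self-maps of $\mathbb R^{N+2}$ that, on every compact set, are uniform limits of such networks with vector output. We include depth zero, so $\mathcal C$ contains the affine maps of norm at most one. It is closed under composition, locally uniform limits and conjugation by dilations.

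Let $P$ be one coordinate. Let $Q$ be an affine function of the other coordinates whose coefficients have $\ell_1$ norm at most one. Feed a layer the $N+2$ coordinates and $Q-a$. Group $P$ with $Q-a$, put each other neuron in its own group, and shift group $i$ by $iR$.

Since $\|z-y\|_\infty\le\gamma$, every interaction between different groups tends to a constant as $R\to\infty$, uniformly on compact sets. Cancel these constants with biases and undo the shifts afterwards. By Proposition 1, the layer converges to one in which only the pair interacts, with gain $\gamma'=\gamma/(N+3)$. Hence the update $P\leftarrow P+J_a(Q-P)$, defined with gain $\gamma'$, belongs to $\mathcal C$.

Take $a$ large enough that $g(a)\ge\gamma'/2$, and iterate the update. The difference $d=Q-P$ keeps its sign and does not grow in magnitude. While $d\ge a$, it falls by at least $\gamma'/2$ per step. If $d\le0$, then $P$ moves by at most $\gamma'-g(a)$ per step. Starting from $|d|\le S$, after $n=\lceil2S/\gamma'\rceil$ steps $P$ is therefore within

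$$a+n\big(\gamma'-g(a)\big)$$

of the initial value of $\max\{P,Q\}$. This error divided by $S$ becomes arbitrarily small when first $a$ and then $S$ is taken large. Conjugating by dilations shows that $P\leftarrow\max\{P,Q\}$ belongs to $\mathcal C$. Sign changes give the minimum.

Now let $f$ be 1-Lipschitz on $X$ and let $Y\subset X$ be a finite $\epsilon$-net. The function

$$\max_{c\in Y}\ \min_{j,\pm}\big(f(c)\pm(x_j-c_j)\big)=\max_{c\in Y}\big(f(c)-\|x-c\|_\infty\big)$$

lies between $f-2\epsilon$ and $f$ on $X$. It is computed by finitely many maps in $\mathcal C$, with $N$ coordinates storing $x$, one storing a running minimum and one a running maximum. ∎

**Corollary 10.1.** *For compact classes $X_0,X_1$ at $\ell_\infty$ distance $d>0$, the networks of Proposition 10 certify every radius below the optimum $d/2$ at all points of both classes.*

*Proof.* Approximate $\operatorname{dist}_\infty(x,X_0)-d/2$ on $X_0\cup X_1$. ∎

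## References

1. Szegedy, C. et al. Intriguing properties of neural networks. *ICLR* (2014).
2. Tsuzuku, Y., Sato, I. & Sugiyama, M. Lipschitz-margin training: scalable certification of perturbation invariance for deep neural networks. *NeurIPS* (2018).
3. Goujon, A. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762 (2026).
4. Huster, T., Chiang, C.-Y. J. & Chadha, R. Limitations of the Lipschitz constant as a defense against adversarial examples. *ECML PKDD Workshops* (2018).
5. Zhang, B., Jiang, D., He, D. & Wang, L. Rethinking Lipschitz neural networks and certified robustness: a Boolean function perspective. *NeurIPS* (2022). arXiv:2210.01787.
6. Anil, C., Lucas, J. & Grosse, R. Sorting out Lipschitz function approximation. *ICML* (2019).
7. Zhang, B., Cai, T., Lu, Z., He, D. & Wang, L. Towards certifying ℓ∞ robustness using neural networks with ℓ∞-dist neurons. *ICML* (2021).
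8. Mohedano, R., Batard, T., Velasco-Salido, E., De Los Santos Mendoza, R., Martínez, J. H., Levine, S. & Bertalmío, M. Updating the standard neuron model in artificial neural networks. arXiv:2605.30370 (2026).
9. Crandall, M. G. & Tartar, L. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* **78**, 385–390 (1980).
10. Scellier, B. & Mishra, S. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063.
11. El Ghaoui, L., Gu, F., Travacca, B., Askari, A. & Tsai, A. Implicit deep learning. *SIAM J. Math. Data Sci.* **3**, 930–958 (2021).
12. MacWilliams, F. J. & Sloane, N. J. A. *The Theory of Error-Correcting Codes* (North-Holland, 1977).
13. McShane, E. J. Extension of range of functions. *Bull. Amer. Math. Soc.* **40**, 837–842 (1934).
14. Murari, D., Furuya, T. & Schönlieb, C.-B. Approximation theory for 1-Lipschitz ResNets. *NeurIPS* (2025). arXiv:2505.12003.
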